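# A Short Convergence Proof for $\ell_0$ Alternating Minimization in Robust Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust principal component analysis splits a data matrix into a low-rank part and a sparse part. Lyu, Liu, Shu, Wang, and Zhang compute such a splitting by alternating clipped hard thresholding with truncated SVD. Their main result is that one contraction condition at an accumulation point yields linear convergence, strict local optimality, and a positive definite Riemannian Hessian. We give a short, self-contained proof. Its idea is to test the optimality of the limit by running the algorithm from a competing point. This gives quadratic growth of the objective in one chain of inequalities, with no curvature estimate and no formula for the derivative of the truncated SVD. The proof also shows that linear convergence and strict local optimality hold when the box constraint is active.

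**Key words.** robust PCA, alternating minimization, hard thresholding, truncated SVD, quadratic growth

## 1. Introduction

Many data sets are close to low-dimensional once a few gross errors are removed. Robust principal component analysis (RPCA) accordingly approximates a matrix $D\in\mathbb R^{m\times n}$ by the sum of a low-rank matrix $Z$ and a sparse matrix $S$.

Candès et al. [3] treated this problem by convex relaxation. Among nonconvex methods, the GoDec algorithm of Zhou and Tao [15] alternates low-rank and sparse approximation. Hintermüller and Wu [8] proved linear convergence of an alternating scheme on matrix manifolds under a second-order sufficient condition. More recently, Lyu et al. [10] studied the penalized problem

$$
\min_{S,Z}\ f(S,Z):=\tfrac12\|D-Z-S\|_F^2+\lambda\|S\|_0
\quad\text{s.t.}\quad \operatorname{rank}(Z)\le p,\quad \|S\|_\infty\le\xi, \tag{1.1}
$$

where $\lambda,\xi>0$ and $1\le p<\min(m,n)$. Their method, $\ell_0$-AltMin, minimizes exactly over $S$ and $Z$ in turn.

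Their main result consists of [10, Theorem 3.11, Corollary 3.13, and Theorem 3.16(ii)]. It concerns an accumulation point at which the derivative of the truncated SVD, restricted to the support of $S$, has norm $q<1$. Under regularity conditions recalled below, the iterates converge linearly to that point, the point is a strict local minimizer, and the reduced objective has a positive definite Hessian there.

The only earlier proof we know is the original one. It reaches local optimality through the Hessian. It bounds the second fundamental form of the fixed-rank manifold, expresses the derivative of the truncated SVD through an inverse Hessian, and compares spectra by a similarity transformation. A separate analysis of entrywise cost gaps and rank strata then transfers optimality from the manifold to (1.1).

Our proof uses none of these steps. First, we obtain block optimality of accumulation points by passing to the limit in two inequalities. Second, we obtain local contraction from the definition of the derivative and the fact that clipping is nonexpansive. This needs neither a smooth iteration map nor an inactive box constraint. Third, we start the algorithm at an arbitrary nearby competitor. Its first step lowers $f$ by at least a fixed multiple of the squared error in $Z$, and its values never fall below the value at the limit. Hence $f$ grows quadratically, and both optimality statements follow.

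The ingredients have precedents. The first step adapts the two-block arguments of Grippo and Sciandrone [7] and Tseng [13]. The second is the argument of Ostrowski's attraction theorem [11, Section 10.1], and it shares support stability and linearization with [10]. The third is in the spirit of Reich's theorem [12], which deduces positive definiteness from convergence of the Gauss–Seidel method. It is also related to the links between stability and minimality in [1], and between error bounds and quadratic growth in [4]. The decrease estimate (2.1) is a form of an inequality of Barber and Ha [2], which we prove by extending a normal ray, as in the theory of sets of positive reach [6]. Our contribution is the short route that these ideas give to the result of [10].

Section 2 treats the two subproblems, Section 3 states the convergence results, and Section 4 concludes. The main result is Theorem 3.4. All proofs are in Appendix A. The probabilistic criterion for $q<1$ in [10, Theorem 3.14] is a separate statement, which we neither use nor reprove.

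**Notation.** We write $\|\cdot\|$ for the Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product, and $\|\cdot\|_{\mathrm{op}}$ for the induced norm of a linear map on matrices. The number of nonzero entries of $S$ is $\|S\|_0$, and their largest modulus is $\|S\|_\infty$. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$. The map $P_{\mathcal I}$ sets the entries outside an index set $\mathcal I$ to zero. The manifold of matrices of rank $p$, with the Frobenius metric, is $\mathcal M_p$.

## 2. Main results

Both block minimizations in (1.1) have known closed forms. We record them with the stability properties that the proof needs.

### 2.1. The $S$-subproblem

For $r\in\mathbb R$, put

$$
\operatorname{clip}(r):=\min\{\max\{r,-\xi\},\xi\},\qquad
\psi(r):=\tfrac12r^2-\tfrac12\bigl(r-\operatorname{clip}(r)\bigr)^2-\lambda .
$$

For a matrix $R=(r_{ij})$, let $\mathcal H(R)$ have the entry $\operatorname{clip}(r_{ij})$ where $\psi(r_{ij})>0$, and zero elsewhere. As in [10], $R$ is *non-degenerate* if $\psi(r_{ij})\ne0$ for all $i,j$.

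**Lemma 2.1 (Stability of thresholding).** *The matrix $\mathcal H(R)$ minimizes $\frac12\|R-S\|^2+\lambda\|S\|_0$ subject to $\|S\|_\infty\le\xi$. If $R$ is non-degenerate, it is the only minimizer, and all $R'$ near $R$ satisfy*

$$
\operatorname{supp}\mathcal H(R')=\operatorname{supp}\mathcal H(R),\qquad
|\mathcal H(R')_{ij}-\mathcal H(R)_{ij}|\le|r'_{ij}-r_{ij}|\quad\text{for all }i,j.
$$

### 2.2. The $Z$-subproblem

Let $\mathcal T_p(A)$ be the sum of the $p$ leading terms in an SVD of $A$, with ties broken arbitrarily. The Eckart–Young theorem [5] states that any such sum minimizes $\|A-Z\|$ subject to $\operatorname{rank}(Z)\le p$.

As in [10], $A$ satisfies the *gap condition* if $\operatorname{rank}(A)<p$ or $\sigma_p(A)>\sigma_{p+1}(A)$. Equivalently, $\sigma_{p+1}(A)\le\theta\sigma_p(A)$ for some $\theta\in(0,1)$.

**Lemma 2.2 (Stability of truncation).**

(i) *If $\theta\in(0,1)$ and $\sigma_{p+1}(A)\le\theta\sigma_p(A)$, then every $Z$ of rank at most $p$ satisfies*

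$$
\|A-Z\|^2\ \ge\ \|A-\mathcal T_p(A)\|^2+(1-\theta)\|Z-\mathcal T_p(A)\|^2. \tag{2.1}
$$

*In particular, the best approximation is unique.*

(ii) *If $\sigma_p(A)>\sigma_{p+1}(A)$, then $\mathcal T_p$ has a Fréchet derivative $\mathcal T_p'(A)$ at $A$.*

### 2.3. The $\ell_0$-AltMin algorithm

One step sends a feasible pair $(S,Z)$ to

$$
S^+:=\mathcal H(D-Z),\qquad Z^+:=\mathcal T_p(D-S^+). \tag{2.2}
$$

An *orbit* is a sequence $(S^{(k)},Z^{(k)})_{k\ge0}$ obtained by repeating (2.2) from any feasible pair.

**Remark 2.3 (Continuation).** The algorithm in [10] sometimes replaces $\lambda$ by $\max(\rho\lambda,\lambda_{\min})$, where $0<\rho<1$ and $\lambda_{\min}>0$. This can change $\lambda$ only finitely often. A tail of every infinite run is therefore an orbit for the final value of $\lambda$, and the results below apply to that tail.

## 3. Convergence analysis

### 3.1. Monotone decrease and boundedness

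**Lemma 3.1 (Descent).** *Every step satisfies*

$$
f(S^+,Z^+)\le f(S^+,Z)\le f(S,Z).
$$

*Every orbit is bounded. Each of its accumulation points is feasible and has objective value at most that of every point of the orbit.*

### 3.2. Accumulation point optimality

From now on, fix an orbit and an accumulation point $(\widetilde S,\widetilde Z)$ of it. Write

$$
\widetilde A:=D-\widetilde S,\qquad \mathcal I:=\operatorname{supp}(\widetilde S),\qquad \widetilde f:=f(\widetilde S,\widetilde Z).
$$

We call the point *regular* if $D-\widetilde Z$ is non-degenerate and $\widetilde A$ satisfies the gap condition.

**Theorem 3.2 (Block optimality).** *For every feasible $(S,Z)$, we have $\widetilde f\le f(S,\widetilde Z)$ and $\widetilde f\le f(\widetilde S,Z)$. If $(\widetilde S,\widetilde Z)$ is regular, then*

$$
\widetilde S=\mathcal H(D-\widetilde Z),\qquad \widetilde Z=\mathcal T_p(\widetilde A). \tag{3.1}
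$$

### 3.3. Local optimality

The reduced objective of [10] is

$$
g(Z):=\tfrac12\|P_{\mathcal I^c}(D-Z)\|^2+\lambda|\mathcal I|.
$$

The next theorem recovers [10, Theorems 3.8 and 3.16(i)], which do not assume contraction. We include it for completeness. It is not used in the proof of the main result.

**Theorem 3.3 (Optimality without contraction).** *Let $(\widetilde S,\widetilde Z)$ be regular, with $\|\widetilde S\|_\infty<\xi$.*

(i) *All $(S,Z)$ near $(\widetilde S,\widetilde Z)$ with $\operatorname{supp}(S)\neq\mathcal I$ satisfy $f(S,Z)>\widetilde f$.*

(ii) *If $\operatorname{rank}(\widetilde Z)<p$, then $(\widetilde S,\widetilde Z)$ is a local minimizer of (1.1).*

(iii) *If $\operatorname{rank}(\widetilde Z)=p$, then $\operatorname{Hess}_{\mathcal M_p}g(\widetilde Z)=\operatorname{Hess}_0-\mathcal C$ for self-adjoint operators $\operatorname{Hess}_0\succ0$ and $\mathcal C\succeq0$. If this difference is positive definite, then $(\widetilde S,\widetilde Z)$ is a strict local minimizer of (1.1).*

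### 3.4. Local linear convergence

At a regular point with $\operatorname{rank}(\widetilde Z)=p$, equation (3.1) gives $\operatorname{rank}(\widetilde A)\ge p$. Hence $\sigma_p(\widetilde A)>\sigma_{p+1}(\widetilde A)$, and $\mathcal T_p'(\widetilde A)$ exists.

**Theorem 3.4 (Linear convergence and strict local optimality).** *Let $(\widetilde S,\widetilde Z)$ be regular, with $\operatorname{rank}(\widetilde Z)=p$ and*

$$
q:=\|\mathcal T_p'(\widetilde A)\circ P_{\mathcal I}\|_{\mathrm{op}}<1 .
$$

(i) *For every $\varrho\in(q,1)$, there are $\kappa_0$ and $\varphi>0$ such that, for all $k\ge\kappa_0$,*

$$
\max\Bigl\{\|Z^{(k)}-\widetilde Z\|,\ \|S^{(k)}-\widetilde S\|,\ |f(S^{(k)},Z^{(k)})-\widetilde f|\Bigr\}\le\varphi\,\varrho^{\,k-\kappa_0}.
$$

(ii) *The point $(\widetilde S,\widetilde Z)$ is a strict local minimizer of (1.1). Moreover, there is $c>0$ such that every feasible $(S,Z)$ with $Z$ near $\widetilde Z$ satisfies*

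$$
f(S,Z)\ge\widetilde f+c\,\|Z-\widetilde Z\|^2. \tag{3.2}
$$

(iii) *If also $\|\widetilde S\|_\infty<\xi$, then $\operatorname{Hess}_{\mathcal M_p}g(\widetilde Z)\succ0$.*

**Remark 3.5 (Comparison with the original statement).** Theorem 3.4 contains [10, Theorem 3.11, Corollary 3.13, and Theorem 3.16(ii)], with the same constant $q$ and the same range of rates. Those statements all assume $\|\widetilde S\|_\infty<\xi$. Here that assumption enters only in (iii), where it identifies $g$ locally with the minimum of $f$ over feasible $S$.

## 4. Conclusion

Under the condition $q<1$, the accumulation point attracts every nearby orbit. Since the first step of each such orbit already lowers the objective by a quadratic amount, the point is a strict local minimizer with quadratic growth. Positivity of the Hessian is a consequence of this growth, so the Hessian never has to be computed.

## Appendix A. Proofs

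We use one fact from calculus. Let $h$ be smooth on $\mathcal M_p$, let $\widetilde Z\in\mathcal M_p$, and let $c\ge0$. Then

$$
h(Z)\ge h(\widetilde Z)+c\|Z-\widetilde Z\|^2\ \text{ near }\widetilde Z
\quad\Longrightarrow\quad
\operatorname{grad}h(\widetilde Z)=0,\quad \operatorname{Hess}h(\widetilde Z)\succeq2c\,\mathrm{Id}. \tag{A.1}
$$

This is Taylor's formula along each geodesic $t\mapsto\widetilde Z+t\Delta+O(t^2)$.

**Proof of Lemma 2.1.** The problem separates over the entries. For an entry $r$, the choice $s=0$ costs $\frac12r^2$. A feasible $s\ne0$ costs at least $\frac12r^2-\psi(r)$, with equality exactly when $s=\operatorname{clip}(r)$. Note that $\operatorname{clip}(r)\neq0$ when $\psi(r)>0$. This proves minimality, and uniqueness when $\psi(r)\ne0$. The last two assertions hold because $\psi$ is continuous and $\operatorname{clip}$ is $1$-Lipschitz. ∎

**Proof of Lemma 2.2.** (i) Put $Y:=\mathcal T_p(A)$, $R:=A-Y$, and $E:=Z-Y$. Passing from $A$ to $Y+R/\theta$ divides the discarded singular values by $\theta$, and they remain at most $\sigma_p(A)$. By the Eckart–Young theorem, $Y$ is therefore also a best approximation of $Y+R/\theta$ of rank at most $p$. Thus $\|R/\theta-E\|^2\ge\|R/\theta\|^2$, that is, $2\langle R,E\rangle\le\theta\|E\|^2$. Consequently,

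$$
\|A-Z\|^2=\|R\|^2-2\langle R,E\rangle+\|E\|^2\ge\|R\|^2+(1-\theta)\|E\|^2 .
$$

(ii) This is well known [9, 14]. Take a circle $\Gamma\subset\mathbb C$ with the $p$ largest eigenvalues of $A^{\mathrm T}A$ inside and the others outside. For $B$ near $A$, diagonalizing $B^{\mathrm T}B$ shows that

$$
\mathcal T_p(B)=B\cdot\frac1{2\pi\mathrm i}\oint_\Gamma(zI-B^{\mathrm T}B)^{-1}\,dz ,
$$

and the right side is smooth in $B$. ∎

**Proof of Lemma 3.1.** The inequalities hold because each update is an exact minimization. Boundedness follows from $\|S^+\|_\infty\le\xi$ and $\|Z^+\|\le\|D-S^+\|$. The last assertion holds because the feasible set is closed, $f$ is lower semicontinuous, and $f$ is nonincreasing along the orbit. ∎

**Proof of Theorem 3.2.** Let $(S,Z)$ be feasible. Lemma 3.1 and the optimality of the two updates give, for $k\ge1$,

$$
\widetilde f\le f(S^{(k+1)},Z^{(k)})\le f(S,Z^{(k)}),
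\qquad
\|D-S^{(k)}-Z^{(k)}\|\le\|D-S^{(k)}-Z\| .
$$

Let $k\to\infty$ along a subsequence converging to $(\widetilde S,\widetilde Z)$. Since $f(S,\cdot)$ is continuous, we obtain $\widetilde f\le f(S,\widetilde Z)$ and $\|\widetilde A-\widetilde Z\|\le\|\widetilde A-Z\|$, which are the two claimed inequalities. At a regular point both block minimizers are unique by Lemmas 2.1 and 2.2, so (3.1) holds. ∎

**Proof of Theorem 3.3.** Every $S$ near $\widetilde S$ has $\operatorname{supp}(S)\supseteq\mathcal I$.

(i) If the inclusion is strict, the penalty rises by at least $\lambda$. Near $(\widetilde S,\widetilde Z)$, the quadratic term changes by less than $\lambda$.

(ii) By (3.1), $\operatorname{rank}(\widetilde Z)<p$ forces $\widetilde Z=\widetilde A$. Hence $f(S,Z)\ge\lambda|\mathcal I|=\widetilde f$ for $S$ near $\widetilde S$.

(iii) No entry of $\widetilde S$ is clipped, so $\widetilde S=P_{\mathcal I}(D-\widetilde Z)$. Therefore $\widetilde A-Z=P_{\mathcal I^c}(D-Z)-P_{\mathcal I}(Z-\widetilde Z)$, and

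$$
g(Z)=\tfrac12\|\widetilde A-Z\|^2-\tfrac12\|P_{\mathcal I}(Z-\widetilde Z)\|^2+\lambda|\mathcal I| ,
$$

an identity also used in [10]. Both squared norms are minimized on $\mathcal M_p$ at $\widetilde Z$, the first with quadratic growth by (2.1). Applying (A.1) to each gives the decomposition and shows that $\widetilde Z$ is a critical point of $g$.

If the Hessian of $g$ is positive definite, then $\widetilde Z$ is a strict local minimizer of $g$ on $\mathcal M_p$. This manifold contains all feasible $Z$ near $\widetilde Z$. For $\operatorname{supp}(S)=\mathcal I$ we have $f(S,Z)=g(Z)+\frac12\|S-P_{\mathcal I}(D-Z)\|^2$, which gives strict minimality among such pairs. Part (i) covers the other supports. ∎

**Proof of Theorem 3.4.** Fix $\varrho\in(q,1)$, and fix $\theta\in(0,1)$ with $\sigma_{p+1}(\widetilde A)<\theta\sigma_p(\widetilde A)$.

(i) Apply the step (2.2) with $Z$ near $\widetilde Z$, and put $X:=S^+-\widetilde S$. By (3.1) and Lemma 2.1, $S^+$ has support $\mathcal I$, so $X=P_{\mathcal I}X$, and $\|X\|\le\|Z-\widetilde Z\|$. By the definition of the derivative,

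$$
\|Z^+-\widetilde Z\|=\|\mathcal T_p(\widetilde A-X)-\mathcal T_p(\widetilde A)\|\le q\|X\|+o(\|X\|).
$$

Singular values are continuous. Hence there is an open ball $\mathcal B$ about $\widetilde Z$ such that every $Z\in\mathcal B$ satisfies $\operatorname{supp}(S^+)=\mathcal I$ and

$$
\|Z^+-\widetilde Z\|\le\varrho\|S^+-\widetilde S\|\le\varrho\|Z-\widetilde Z\|,
\qquad
\sigma_{p+1}(D-S^+)\le\theta\sigma_p(D-S^+). \tag{A.2}
$$

Thus, once the $Z$-component of any orbit enters $\mathcal B$, it stays there, and the orbit converges to $(\widetilde S,\widetilde Z)$ with error $O(\varrho^k)$. The given orbit enters $\mathcal B$ because $(\widetilde S,\widetilde Z)$ is one of its accumulation points. On pairs with $\operatorname{supp}(S)=\mathcal I$, the function $f$ agrees with a quadratic polynomial, which is Lipschitz on bounded sets. The objective error is therefore $O(\varrho^k)$ as well.

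(ii) Let $(S,Z)$ be any feasible pair with $Z\in\mathcal B$. The orbit started at $(S,Z)$ converges to $(\widetilde S,\widetilde Z)$, so Lemma 3.1 gives $f(S^+,Z^+)\ge\widetilde f$. By (A.2) and the triangle inequality, $\|Z-Z^+\|\ge(1-\varrho)\|Z-\widetilde Z\|$. Applying (2.1) with $A=D-S^+$, we obtain

$$
f(S,Z)\ \ge\ f(S^+,Z)\ \ge\ f(S^+,Z^+)+\frac{1-\theta}{2}\|Z-Z^+\|^2
\ \ge\ \widetilde f+\frac{(1-\theta)(1-\varrho)^2}{2}\|Z-\widetilde Z\|^2 .
$$

This is (3.2). If $f(S,Z)=\widetilde f$, then $Z=\widetilde Z$, and the uniqueness in Lemma 2.1 gives $S=\widetilde S$. So the local minimum is strict.

(iii) For $Z$ near $\widetilde Z$, the estimate (A.2) gives $\|S^+\|_\infty<\xi$. No entry is then clipped, so $S^+=P_{\mathcal I}(D-Z)$ and $g(Z)=f(S^+,Z)$. In particular, $g(\widetilde Z)=\widetilde f$. By (3.2), $g(Z)\ge g(\widetilde Z)+c\|Z-\widetilde Z\|^2$ for $Z\in\mathcal M_p$ near $\widetilde Z$, and (A.1) completes the proof. ∎
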